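# A short proof of the asymptotic optimality of greedy index heuristics under a global attractor condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hodge and Glazebrook [6] proved that the greedy index heuristic for irreducible, indexable, finite-state restless bandits with several activation levels is asymptotically optimal when its fluid limit has a global attractor. Their proof rests on a large deviation estimate. We give a self-contained elementary proof under the same hypotheses. We start each finite system in a state of maximal bias, from which every finite-horizon average loss is at least the long-run average loss. It then suffices to follow a single fluid trajectory. A separate example shows that the attractor condition can fail for indexable bandits with three states and three actions.

*Keywords:* restless bandit; greedy index heuristic; bias function; fluid limit

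2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J27, 93E20

## 1. Introduction

Gittins [4] showed that the discounted multi-armed bandit problem is solved by attaching an index to each state and always activating a project of largest index. Whittle [15] allowed passive projects to change state as well. For these *restless bandits* he derived indices from a relaxation in which the resource constraint holds only on average, and conjectured that the resulting heuristic becomes optimal as the number of bandits and the resource grow in proportion. Weber and Weiss [13] found that the conjecture can fail, but that it holds when the fluid limit of the system has a global attractor.

Glazebrook et al. [5] developed a greedy index heuristic for bandits which can receive several units of resource. Hodge and Glazebrook [6] extended the result of Weber and Weiss to this setting. Their main theorem, Theorem 3 of [6], is our subject.

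The difficulty is an interchange of limits. The fluid equation describes $n\to\infty$ over a fixed horizon, whereas the average reward requires the horizon to tend to infinity first. In [6] this is handled by quoting an exponential estimate of Mitra and Weiss [8]. The shortest alternative known to us is that of Benaïm and Le Boudec [2]. One starts from a finite-horizon limit theorem [7], extracts a weak limit of the equilibrium distributions, proves that it is invariant under the fluid flow, and shows that an invariant measure is concentrated at the attractor. Verloop [12] argues along these lines for a related class of bandits. Gast et al. [3] and Ying [16] obtain rates of convergence, but require stronger forms of attraction.

We avoid the interchange by choosing the initial state. From a state which maximises the bias function, the long-run average loss is at most the average loss over *every* finite horizon. We may therefore let $n\to\infty$ with the horizon fixed. No estimate of the bias is needed. The proof uses no concentration inequality, no weak convergence of measures and no invariant measure of the flow. Its only compactness argument is the choice of a convergent sequence of points in a simplex.

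The choice of initial state is a Markov chain analogue of a lemma of Peres [9] on points whose ergodic averages all dominate the mean; see also Ralston [11]. We have not seen it used for the present purpose. The other ingredients are standard, and we prove them in full: Whittle's Lagrangian argument, and a mean-square form of Kurtz's theorem [7], obtained from moment equations in the spirit of Armbruster [1]. We assume only textbook facts about finite Markov chains, finite decision processes and Lipschitz differential equations.

Section 2 sets out the model and Section 3 proves the theorem. Section 4, which is not part of the proof, examines the attractor condition for three-state bandits. Section 5 concludes.

## 2. The model and key ideas

There are $n$ identical bandits in continuous time, with states $\{1,\dots,k\}$ and actions $\{0,\dots,A\}$. Under action $a$, a bandit in state $i$ uses $a$ units of resource, earns reward at rate $g(i,a)$ and jumps to $j\ne i$ at rate $\lambda_{ij}(a)$. Given the actions, the bandits move independently. Policies are stationary and may be randomized. As in Section 3 of [6], randomizing an action averages its rates and rewards (see also Remark 1). Throughout, a single bandit is assumed to be irreducible under every policy.

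Fix $\beta\in(0,A)$. We maximise long-run average reward under one of two constraints.

- $P_h^n(\beta)$: exactly $n\beta$ units are used at all times, any fractional unit being supplied by randomization.
- $P_r^n(\beta)$: the long-run average resource use is $n\beta$.

Let $R_{opt}^{(n)}(\beta)$ be the value of $P_h^n(\beta)$, and $r(\beta)$ that of $P_r^1(\beta)$. Under either constraint, the long-run state–action frequencies, averaged over the bandits, satisfy the balance equations of one bandit. They are thus the frequencies of a policy for $P_r^1(\beta)$, and so

$$R_{opt}^{(n)}(\beta)\le n\,r(\beta). \tag{1}$$

The *$W$-charge problem* concerns one unconstrained bandit with reward rate $g(i,a)-Wa$. Its optimal average reward is denoted by $r^W$.

**Definition 1.** A bandit is *indexable* if the $W$-charge problems have deterministic optimal policies $\sigma^W$, $W\in\mathbb R$, such that each map $W\mapsto\sigma^W(i)$ is non-increasing and takes all the values $0,\dots,A$. Its indices are

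$$I_i(a)=\inf\{W:\sigma^W(i)=a-1\},\qquad 1\le a\le A,$$

with $I_i(0)=\infty$ and $I_i(A+1)=-\infty$.

We assume indexability from now on. The set $\{W:\sigma^W(i)=a\}$ is then a non-empty interval with endpoints $I_i(a+1)\le I_i(a)$. List the pairs $(i,a)$, $1\le a\le A$, in decreasing order of index, breaking ties in any fixed way which keeps $(i,a)$ before $(i,a+1)$. Write $\prec$ for this order.

A policy for one bandit is specified by the probabilities $p_i^a$ of using at least $a$ units in state $i$, where $p_i^0=1$ and $p_i^{A+1}=0$. Call it a *threshold policy* if along the list these probabilities read

$$1,\dots,1,\theta,0,\dots,0,\qquad \theta\in[0,1].$$

The relaxed index policy $\sigma_{rel}$ of [6] is a threshold policy whose long-run resource use is $\beta$. Its existence will come out of the proof of Theorem 2. We first check its optimality.

**Lemma 1.** *For an irreducible, indexable bandit, any threshold policy with long-run resource use $\beta$ earns $r(\beta)$.*

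*Proof.* Let $W$ be the index of the pair carrying $\theta$. The optimality equation for a finite irreducible decision process ([10, §8.4], after uniformization) provides numbers $b_1,\dots,b_k$ such that

$$D(i,a):=r^W-g(i,a)+Wa-\sum_{j\ne i}\lambda_{ij}(a)(b_j-b_i)\ge0\quad\text{for all } i,a.$$

Under any policy the last sum has equilibrium mean zero, and every state has positive probability. Hence a policy is optimal at charge $W$ if and only if $D(i,a)=0$ whenever it uses action $a$ in state $i$.

Suppose the threshold policy uses $a$ in $i$. Then $p_i^a>0$ and $p_i^{a+1}<1$, so $I_i(a+1)\le W\le I_i(a)$. Thus $W$ is the limit of a sequence of charges $V$ with $\sigma^V(i)=a$. One deterministic policy occurs infinitely often among these $\sigma^V$, and by continuity it is optimal at $W$. Therefore $D(i,a)=0$.

It follows that the threshold policy is optimal at charge $W$. All policies for $P_r^1(\beta)$ pay the same average charge $W\beta$, so it is optimal among them. ∎

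Let $S$ be the simplex of probability vectors in $\mathbb R^k$, and let $z\in S$ record the proportion of bandits in each state. The *greedy index heuristic* goes down the list, giving an $a$th unit to the bandits in state $i$ when it reaches $(i,a)$, until $n\beta$ units are spent. Its long-run average reward is $R_{ind}^{(n)}(\beta)$. The expected proportion of bandits which are in state $i$ and receive at least $a$ units is

$$q_i^a(z)=\min\Big\{z_i,\ \Big(\beta-\sum_{(j,c)\prec(i,a)}z_j\Big)^+\Big\},\qquad 1\le a\le A.$$

The whole list demands $A>\beta$ units per bandit, so the resource is always exhausted. Consequently $q(z)$ is the unique array of the form

$$q_i^a(z)=z_i\,p_i^a,\quad\text{with $p$ a threshold policy and }\sum_{i=1}^k\sum_{a=1}^A z_i\,p_i^a=\beta. \tag{2}$$

Put $q_i^0(z)=z_i$ and $q_i^{A+1}(z)=0$. The flow from $i$ to $j$ and the reward rate, both per bandit, are

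$$\phi_{ij}(z)=\sum_{a=0}^A\big[q_i^a(z)-q_i^{a+1}(z)\big]\lambda_{ij}(a),\qquad G(z)=\sum_{i=1}^k\sum_{a=0}^A\big[q_i^a(z)-q_i^{a+1}(z)\big]g(i,a).$$

These functions are Lipschitz, since the $q_i^a$ are. Under the heuristic the proportions form a finite Markov chain $Z_n(t)$, which jumps from $z$ to $z+(e_j-e_i)/n$ at rate $n\phi_{ij}(z)$. Here $e_i$ is the $i$th unit vector. The fluid equation is

$$\dot z=F(z):=\sum_{i\ne j}\phi_{ij}(z)(e_j-e_i). \tag{3}$$

This is equation (18) of [6], with the sum over actions understood to include $a=0$. The field $F$ is Lipschitz and conserves mass, and the flow out of $i$ is at most a constant times $z_i$. So (3) has a unique solution from each point of $S$, and it remains in $S$.

We say that (3) has a *global attractor* if all these solutions converge to one point. Neither stability of that point nor uniformity of the convergence is assumed.

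## 3. Results

The first result bounds the long-run averages of large systems by the finite-horizon averages of one fluid trajectory. It does not need an attractor.

**Theorem 1.** *Let $f:S\to\mathbb R$ be Lipschitz, and let*

$$\delta_n=\max_x\ \lim_{t\to\infty}\frac1t\int_0^t\mathbb E_x f(Z_n(s))\,\mathrm ds,$$

*the maximum being over initial states. Then there is a solution $z$ of (3) such that*

$$\limsup_{n\to\infty}\delta_n\le\frac1T\int_0^T f(z(t))\,\mathrm dt\qquad\text{for every }T>0. \tag{4}$$

*Proof.* A long-run average of a finite chain is a mixture of equilibrium means over its closed communicating classes. Hence $\delta_n$ is the equilibrium mean of $f$ on one such class. On that class the chain converges to equilibrium exponentially fast, so the bias

$$h(x)=\int_0^\infty\big[\mathbb E_x f(Z_n(t))-\delta_n\big]\,\mathrm dt$$

is finite. Start the chain at a state $x_n$ which maximises $h$ over the class. By the Markov property,

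$$\int_0^T\mathbb E f(Z_n(t))\,\mathrm dt-T\delta_n=h(x_n)-\mathbb E\,h(Z_n(T))\ge0\qquad\text{for every }T>0. \tag{5}$$

Pass to a subsequence along which $\delta_n$ tends to its upper limit and $x_n$ converges in $S$. Let $z$ solve (3) with $z(0)=\lim x_n$, and put $m_n(t)=\mathbb E\|Z_n(t)-z(t)\|^2$, in the Euclidean norm. A jump of one bandit from $i$ to $j$ changes $\|Z_n-z\|^2$ by $\frac2n\langle Z_n-z,e_j-e_i\rangle+\frac2{n^2}$. The forward equation therefore gives

$$m_n'=2\,\mathbb E\big\langle Z_n-z,\ F(Z_n)-F(z)\big\rangle+\frac2n\,\mathbb E\sum_{i\ne j}\phi_{ij}(Z_n)\le K\Big(m_n+\frac1n\Big), \tag{6}$$

where $K$ does not depend on $n$, because $F$ is Lipschitz and the $\phi_{ij}$ are bounded. Thus

$$m_n(t)\le\Big(\|x_n-z(0)\|^2+\frac1n\Big)e^{Kt}.$$

Since $f$ is Lipschitz, $\mathbb E f(Z_n(t))\to f(z(t))$ uniformly on $[0,T]$ along the subsequence. Taking the limit in (5) gives (4). ∎

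We can now prove the main theorem of [6].

**Theorem 2.** (Hodge and Glazebrook [6, Theorem 3].) *Let the bandits be irreducible under every policy and indexable, let $\beta\in(0,A)$, and suppose that (3) has a global attractor. Then the equilibrium distribution $\pi$ of $\sigma_{rel}$ is the unique fixed point of (3), every solution converges to $\pi$, and, whatever the initial states,*

$$\frac{R_{ind}^{(n)}(\beta)}n\longrightarrow r(\beta)\qquad\text{as }n\to\infty.$$

*Proof.* Let $\zeta$ be the attractor. It is a fixed point, since along any solution $z(t+1)-z(t)$ tends both to $0$ and to $F(\zeta)$. It is the only one, since constant solutions also converge to $\zeta$.

When (2) holds, the equations $F(z)=0$ are the balance equations of one bandit under the policy $p$, and $G(z)$ is the mean reward of that policy under the distribution $z$. The fixed points of (3) are therefore exactly the equilibria of the threshold policies with resource use $\beta$. Hence $\sigma_{rel}$ exists and $\pi=\zeta$, and Lemma 1 gives $G(\pi)=r(\beta)$.

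Apply Theorem 1 to the loss $f=|G-r(\beta)|$, for which

$$\Big|\frac{R_{ind}^{(n)}(\beta)}n-r(\beta)\Big|\le\delta_n.$$

The solution in (4) converges to $\pi$, so $f(z(t))\to0$. Letting $T\to\infty$ in (4) gives $\delta_n\to0$. ∎

Since $R_{ind}^{(n)}(\beta)\le R_{opt}^{(n)}(\beta)$, it follows from (1) that, under the same hypotheses,

$$\lim_{n\to\infty}\frac{R_{ind}^{(n)}(\beta)}n=\lim_{n\to\infty}\frac{R_{opt}^{(n)}(\beta)}n=r(\beta).$$

**Remark 1.** When $n\beta$ is not an integer, one may prefer to toss a coin for the last unit and keep the outcome until the next transition. Adjoining the outcome to the state again gives a finite chain. Only one bandit is affected, so the flows and reward per bandit differ from $\phi_{ij}$ and $G$ by $O(1/n)$. The bound in (6) holds with a larger $K$, and the same proof applies.

**Remark 2.** Without an attractor, the choice $f=-G$ in Theorem 1 still gives

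$$\liminf_{n\to\infty}\frac{R_{ind}^{(n)}(\beta)}n\ \ge\ \inf_{z(0)\in S}\ \sup_{T>0}\ \frac1T\int_0^T G(z(t))\,\mathrm dt.$$

## 4. The attractor condition in three dimensions

Weber and Weiss [14] showed that the attractor condition holds for indexable bandits with $k=3$ and $A=1$. Theorem 4 of [6] asserts the same for every $A$. The following example shows that this assertion fails for $A=2$, so the hypothesis of Theorem 2 has to be checked even with three states.

### 4.1. A worked example

Take $k=3$, $A=2$ and $\beta=5/4$. The only transitions are $1\to2\to3\to1$. The rates and rewards, listed for $a=0,1,2$, are as follows.

| State $i$ | Rate of leaving $i$ | $g(i,\cdot)$ |
|---|---|---|
| 1 | $2,\ 2,\ 2$ | $0,\ -1,\ -3$ |
| 2 | $1,\ 1,\ 1$ | $0,\ 3,\ 5$ |
| 3 | $1,\ 1,\ 6$ | $0,\ 1,\ -6$ |

The bandit is irreducible under every policy. To check indexability, note that in states 1 and 2 the action does not affect the motion, so an optimal action maximises $g(i,a)-Wa$. The net reward from these two states per cycle is then

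$$c(W)=\tfrac12\max_a\,[g(1,a)-Wa]+\max_a\,[g(2,a)-Wa].$$

This function is non-increasing, and $c(W)\ge5-2W$ with equality on $[-1,2]$.

In state 3, the better of actions 0 and 1 yields average net reward $\frac25[c(W)+(1-W)^+]$, while action 2 yields $\frac35[c(W)-1-W/3]$. Five times the difference is

$$3+W+2(1-W)^+-c(W).$$

This equals $W$ on $[-1,1]$, is at most $W$ for $W<-1$, and is at least $1$ for $W>1$. The optimal action in state 3 is thus 2 for $W<0$, 1 for $0<W<1$, and 0 for $W>1$. The bandit is indexable, with

$$I_2(1)=3,\quad I_2(2)=2,\quad I_3(1)=1,\quad I_3(2)=0,\quad I_1(1)=-1,\quad I_1(2)=-2.$$

Put $u=\frac54-2z_2-z_3$. Where $0<u<z_3$, a mass $u$ of bandits in state 3 receives a second unit, so $\phi_{31}=z_3+5u$. After eliminating $z_3$, equation (3) in this region becomes

$$\dot z_1=\tfrac94+2z_1-6z_2,\qquad \dot z_2=2z_1-z_2.$$

The fixed point $(9,18,13)/40$ has $u=1/40$ and so lies inside the region. The eigenvalues there are $(1\pm\mathrm i\sqrt{39})/2$. Both have positive real part, so no non-constant solution converges to this fixed point. There is therefore no global attractor.

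The discrepancy comes from Lemma 1 of [6], whose calculation assigns a single action to each state and so omits the dependence of $u$ on $z$. That lemma plays no part in their main theorem.

## 5. Conclusion

For irreducible, indexable bandits whose fluid limit has a global attractor, the asymptotic optimality of the greedy index heuristic follows from the Lagrangian identification of the fixed point and two inequalities. Inequality (5) replaces the infinite horizon by a finite one, and inequality (6) replaces the chain by a fluid trajectory. Like the theorem of [6], the result gives no rate of convergence. Theorem 1 uses nothing about the heuristic except that its flows are Lipschitz, so it applies equally to any fixed priority order.

## References

[1] B. Armbruster. A simple and general proof for the convergence of Markov processes to their mean-field limits. arXiv:1602.05224, 2016.

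[2] M. Benaïm and J.-Y. Le Boudec. On mean field convergence and stationary regime. arXiv:1111.5710, 2011.

[3] N. Gast, B. Gaujal, and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064, 2020.

[4] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

[5] K. D. Glazebrook, D. J. Hodge, and C. Kirkbride. General notions of indexability for queueing control and asset management. *The Annals of Applied Probability*, 21(3):876–907, 2011.

[6] D. J. Hodge and K. D. Glazebrook. On the asymptotic optimality of greedy index heuristics for multi-action restless bandits. *Advances in Applied Probability*, 47(3):652–667, 2015. Statements and numbering are cited from the version of 5 August 2014.

[7] T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 7(1):49–58, 1970.

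[8] D. Mitra and A. Weiss. A closed network with a discriminatory processor sharing server. *Performance Evaluation Review*, 17(1):200–208, 1989.

[9] Y. Peres. A combinatorial application of the maximal ergodic theorem. *Bulletin of the London Mathematical Society*, 20(3):248–252, 1988.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 2005.

[11] D. Ralston. Heaviness: an extension of a lemma of Y. Peres. arXiv:0906.4001, 2009.

[12] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *The Annals of Applied Probability*, 26(4):1947–1995, 2016.

[13] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

[14] R. R. Weber and G. Weiss. Addendum to "On an index policy for restless bandits". *Advances in Applied Probability*, 23(2):429–430, 1991.

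[15] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[16] L. Ying. On the rate of convergence of mean-field models: Stein's method meets the perturbation theory. arXiv:1510.00761, 2015.
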